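\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ltot}{\mathcal{L}_{\textup{total}}}
\newcommand{\Llb}{\mathcal{L}_{\textup{total,lb}}}
\DeclareMathOperator{\cl}{col}
\DeclareMathOperator{\sn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Achievability Proof for\\ Task-Aware Network Coding Over Butterfly Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
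\maketitle

\begin{abstract}
Task-aware network coding spends limited bandwidth on the features of the data that matter to each receiver's task. For linear tasks over the butterfly network, principal component analysis (PCA) bounds the total loss from below, and the main theorem of Cheng, Chinchali and Tang gives conditions under which a linear code attains the bound. Their proof assembles matching bases for the two receivers, by a four-step construction in one bandwidth regime and a three-step construction in the other. In this paper, we prove the theorem without either construction. Each link carries random directions that are useful to every receiver it serves, and one dimension count shows that this code is optimal with probability one. The proof has no case distinction, allows singular covariance matrices, and extends to any number of receivers. We also show that the conditions of the theorem are necessary when the eigen-gaps are positive.
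\end{abstract}

\section{Introduction}

When sensors send high-dimensional data to several receivers over shared links, only a few features of the data can get through. Which features are valuable depends on the task of each receiver, and a shared link has to serve different tasks at once. It is therefore natural to ask when sharing costs nothing, so that every receiver does as well as its own incoming bandwidth allows.

Network coding \citep{ahlswede2000} helps by letting a relay mix its inputs. \citet{cheng2022} posed the question above for real linear codes over the butterfly network. They bounded the total task loss from below by applying PCA to each receiver separately, and their main result (Theorem~3 there) states that the bound is attained if the observation and task subspaces satisfy certain dimension and spanning conditions. Their proof depends on how the data dimension $n$ compares with the edge capacity $Z$. For $2Z\le n$, it selects vectors from double, triple and quadruple intersections of four subspaces, and sends pairwise sums of some of them over the shared link. For $2Z>n$, it uses a separate assignment of vectors to edges.

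Most of this effort goes into making one code fit both receivers. We avoid it by drawing the code at random inside suitable subspaces. Each receiver is then examined alone and succeeds with probability one, so both succeed together.

\textbf{Related work}. The closest work is \citet{cheng2022}, which contains the only earlier proof that we know of. The model, the lower bound and the sufficient conditions are theirs, and our comparisons and theorem numbers refer to their arXiv version. Three other lines of work are relevant. First, serving all receivers at once through generic or random coefficients is a standard idea in multicast network coding \citep{li2003,koetter2003,ho2006}. We borrow this idea, and our part is to confine the random choice to the right subspaces. Second, our dimension count is an elementary case of the rank formula for generic vectors taken from prescribed subspaces \citep{rado1942,lovasz1977}, and our deterministic variant adapts the classical construction of a common complement of two subspaces \citep[see][]{rao1991}. Lastly, \citet{goela2012} give iterative designs and cut-set bounds for linear compression over networks, and \citet{sun2019} solve two-user linear computation broadcast, in which the receivers' side information is given rather than designed. No result from any of these papers is assumed below.

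\textbf{Contributions}. First, we give a short proof of the achievability theorem, for every edge capacity and every covariance rank at once (Theorem~\ref{thm:main}). Second, we show that its hypotheses are necessary under positive eigen-gaps (Theorem~\ref{thm:nec}), and that both statements extend to any number of receivers (Corollary~\ref{cor:many}). Third, we describe a one-loop algorithm that finds an optimal code without randomness under the same hypotheses.

\section{Preliminaries}

\subsection{Random Coding with a Classical Example}

The butterfly network has sources $1,2$, receivers $3,4$ and relays $5,6$. Its edges are the side links $(1,3),(2,4)$, the shared link $(5,6)$, and the connecting links $(1,5),(2,5),(6,3),(6,4)$. Suppose the sources hold real numbers $x_1$ and $x_2$, and both receivers want both. Send $\alpha x_1$ and $\beta x_2$ over the side links and $\gamma x_1+\delta x_2$ over the shared link. Node 3 can decode if $\alpha\delta\ne0$, and node 4 can decode if $\beta\gamma\neq0$. Independent Gaussian coefficients thus work with probability one, with no coordination between the links.

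The next lemma is the higher-dimensional form of this observation. To \emph{draw} a vector from a subspace $\X$ means to take a standard Gaussian vector in $\X$, independently of all other draws.

\begin{lemma}\label{lem:draw}
Let $\B,\X\subseteq\reals^r$ be fixed subspaces, and draw $g_1,\dots,g_Z$ from $\X$. With probability one,
\[
\dim\bigl(\B+\sn\{g_1,\dots,g_Z\}\bigr)=\min\{\dim\B+Z,\ \dim(\B+\X)\}.
\]
\end{lemma}

\begin{proof}
Adjoin the vectors to $\B$ one at a time. Until the current space equals $\B+\X$, it meets $\X$ in a proper subspace of $\X$. The next vector avoids that subspace with probability one, and so raises the dimension by one.
\end{proof}

\subsection{Task-aware PCA}

Let $x\in\reals^n$ be a zero-mean random vector whose covariance matrix $\Psi$ has rank $r\ge1$. Write $\Psi=LL^\top$ with $L\in\reals^{n\times r}$, and let $h=L^{+}x$, where $^+$ denotes the pseudoinverse. Then $\E[hh^\top]=I_r$. Also $x=Lh$ almost surely, because $(I-LL^+)x$ has zero mean and zero covariance.

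Consider a receiver that observes $\Phi^\top h$, where $\Phi\in\reals^{r\times2Z}$ and $Z$ is a positive integer. With decoder $D\in\reals^{n\times 2Z}$ and task matrix $K$, its loss is $\mathcal{L}=\E\|K(x-D\Phi^\top h)\|_2^2$. Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $S=L^\top K^\top KL$, let $u_1,\dots,u_r$ be corresponding orthonormal eigenvectors, and put
\[
d=\min\{2Z,r\},\qquad \U=\sn\{u_1,\dots,u_d\},\qquad \mu_{r+1}=0 .
\]
We call $\mu_d-\mu_{d+1}$ the \emph{eigen-gap}, and write $\cl(\cdot)$ for column space. The following is the usual optimality property of PCA, a form of the maximum principle of \citet{fan1949}. The appendix contains a derivation.

\begin{lemma}\label{lem:pca}
Every $\Phi$ and $D$ give $\mathcal{L}\ge\sum_{j>d}\mu_j$. If $\cl(\Phi)=\U$, then $D=L(\Phi^\top)^+$ gives equality. If the eigen-gap is positive, then equality requires $\cl(\Phi)=\U$.
\end{lemma}

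\section{Problem Formulation}

We recall the model of \citet{cheng2022}, with $x$, $L$, $h$ and $d$ as above.

\textbf{Data observations}. Node 1 sees the vector $x^{(1)}$ of the first $a$ coordinates of $x$, and node 2 sees the vector $x^{(2)}$ of the last $b$ coordinates, where $a,b\le n\le a+b$.

\textbf{Data transmission}. Every edge $(i,j)$ carries a vector $\phi^{(i,j)}\in\reals^Z$. A source $i\in\{1,2\}$ sends $\phi^{(i,j)}=E^{(i,j)}x^{(i)}$, node 5 sends
\[
\phi^{(5,6)}=E^{(5,6)}\begin{bmatrix}\phi^{(1,5)}\\ \phi^{(2,5)}\end{bmatrix},
\]
and node 6 forwards $\phi^{(5,6)}$ to both receivers.

\textbf{Data reconstructions and task objectives}. Receiver $i\in\{3,4\}$ has a side link from source $i-2$ and a task matrix $K^{(i)}\in\reals^{m_i\times n}$. Its estimate and its loss are
\[
\hat x^{(i)}=D^{(i)}\begin{bmatrix}\phi^{(i-2,i)}\\ \phi^{(5,6)}\end{bmatrix},
\qquad
\mathcal{L}^{(i)}=\E\|K^{(i)}(x-\hat x^{(i)})\|_2^2 .
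\]

\textbf{Task-aware network coding problem}. A \emph{code} is a fixed choice of the real matrices $E^{(i,j)}$ and $D^{(i)}$. The goal is a code minimizing $\Ltot=\mathcal{L}^{(3)}+\mathcal{L}^{(4)}$.

\section{Analysis}

We first express the lower bound and the network constraints in terms of subspaces. We then examine what a code attaining the bound must look like, which tells us where to draw the random vectors, and finally prove the main theorem.

\subsection{Lower bound $\Llb$}

For $i\in\{3,4\}$, let $\mu^{(i)}_j$ and $\U_i$ be the eigenvalues and the $d$-dimensional subspace that PCA associates with $K^{(i)}$. If eigenvalues repeat, any choice of eigenvectors is allowed. Each transmitted vector has the form $\phi^{(i,j)}=\Phi^{(i,j)\top}h$ with $\Phi^{(i,j)}\in\reals^{r\times Z}$, so Lemma~\ref{lem:pca} gives
\[
\Ltot\ \ge\ \Llb:=\sum_{i\in\{3,4\}}\ \sum_{j>d}\mu_j^{(i)} .
\]

Let $\U_1$ and $\U_2$ be the spans of the first $a$ and the last $b$ columns of $L^\top$.\footnote{\citet{cheng2022} print $L$ at this point, but the relation $x=Lh$ calls for $L^\top$; see the appendix. Our proof of Eq.~\eqref{eq:goal} treats $\U_1$ and $\U_2$ as arbitrary subspaces, so it is valid under either reading.}
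Since $x=Lh$, source $i$ can realize exactly those $\Phi^{(i,j)}$ whose columns lie in $\U_i$. Since $\U_1+\U_2=\reals^r$, every $r\times Z$ matrix is a sum $\Phi^{(1,5)}+\Phi^{(2,5)}$ of realizable matrices, and so is realized as $\Phi^{(5,6)}$ when node 5 adds its two inputs.

By Lemma~\ref{lem:pca}, to achieve $\Llb$ it therefore suffices to find three $r\times Z$ matrices $\Phi^{(1,3)},\Phi^{(2,4)},\Phi^{(5,6)}$ with
\begin{equation}\label{eq:goal}
\cl(\Phi^{(i-2,i)})\subseteq\U_{i-2}
\quad\text{and}\quad
\cl([\Phi^{(i-2,i)},\Phi^{(5,6)}])=\U_i,\qquad i\in\{3,4\}.
\end{equation}
If both eigen-gaps are positive, every code achieving $\Llb$ satisfies Eq.~\eqref{eq:goal}.

Finally, we define
\[
\A_3=\U_1\cap\U_3,\qquad \A_4=\U_2\cap\U_4,\qquad \W=\U_3\cap\U_4 .
\]
Thus $\A_i$ consists of the directions that receiver $i$ wants and its side link can supply, and $\W$ consists of the directions that both receivers want.

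\subsection{Necessary Condition}

In the next theorem, the necessity of Eq.~\eqref{eq:c1} and \eqref{eq:c2} is Theorem~2 of \citet{cheng2022}. Eq.~\eqref{eq:c3} appears there as an additional hypothesis for sufficiency, and it turns out to be necessary too.

\begin{theorem}\label{thm:nec}
If both eigen-gaps are positive and $\Llb$ is achievable, then
\begin{align}
\dim(\U_3+\U_4)&\le 3Z, \label{eq:c1}\\
\dim\A_i&\ge\min\{Z,r-Z\}, && i\in\{3,4\},\label{eq:c2}\\
\A_i+\W&=\U_i, && i\in\{3,4\}.\label{eq:c3}
\end{align}
\end{theorem}

\begin{proof}
Take three matrices satisfying Eq.~\eqref{eq:goal}. Their $3Z$ columns span $\U_3+\U_4$, which gives Eq.~\eqref{eq:c1}. The columns of $\Phi^{(i-2,i)}$ lie in $\A_i$, the $Z$ columns of $\Phi^{(5,6)}$ lie in $\W$, and together they span $\U_i$. This gives Eq.~\eqref{eq:c3}, and also $\dim\A_i\ge d-Z=\min\{Z,r-Z\}$.
\end{proof}

\subsection{Sufficient Conditions}

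We have just seen that the columns of the three matrices belong in $\A_3$, $\A_4$ and $\W$. We now show that almost every choice from these spaces works. For $r=n$, $Z\le n$ and $L$ the Cholesky factor of $\Psi$, the following statement is Theorem~3 of \citet{cheng2022}. It assumes no eigen-gap.

\begin{theorem}\label{thm:main}
Under Eq.~\eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3}, some code achieves $\Llb$.
\end{theorem}

\begin{proof}
Draw the columns of $\Phi^{(1,3)}$, $\Phi^{(2,4)}$ and $\Phi^{(5,6)}$ from $\A_3$, $\A_4$ and $\W$ respectively, and let $\C=\cl(\Phi^{(5,6)})$. Fix $i\in\{3,4\}$. With probability one,
\begin{align}
\rank[\Phi^{(i-2,i)},\Phi^{(5,6)}]
&=\min\{\dim\C+Z,\ \dim(\A_i+\C)\}\notag\\
&=\min\{2Z,\ \dim\W+Z,\ \dim\A_i+Z,\ \dim(\A_i+\W)\}.\label{eq:count}
\end{align}
The first line is Lemma~\ref{lem:draw} for $(\B,\X)=(\C,\A_i)$, conditionally on $\C$. The second is Lemma~\ref{lem:draw} for $(\{0\},\W)$ and for $(\A_i,\W)$.

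All four terms are at least $d=\min\{2Z,r\}$. This is clear for the first, and follows from Eq.~\eqref{eq:c2} and \eqref{eq:c3} for the third and fourth. For the second, Eq.~\eqref{eq:c1} gives
\begin{equation}\label{eq:W}
\dim\W=2d-\dim(\U_3+\U_4)\ge 2d-\min\{3Z,r\}\ge d-Z .
\end{equation}
The columns of $[\Phi^{(i-2,i)},\Phi^{(5,6)}]$ lie in the $d$-dimensional space $\U_i$, so they span it. Hence Eq.~\eqref{eq:goal} holds with probability one for each receiver, and therefore for both. Any such outcome yields a code achieving $\Llb$.
\end{proof}

Eq.~\eqref{eq:count} also explains the three hypotheses: each of them keeps one of the last three terms from dropping below $d$. Two corollaries follow. The first combines Theorems~\ref{thm:nec} and \ref{thm:main}.

\begin{corollary}\label{cor:iff}
If both eigen-gaps are positive, then $\Llb$ is achievable if and only if Eq.~\eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} hold.
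\end{corollary}

For the second, let node 6 forward $\phi^{(5,6)}$ to any finite set $R$ of receivers. Each $i\in R$ has its own task, with PCA subspace $\U_i$, and its own side link of capacity $Z$ from a source $s(i)\in\{1,2\}$. In this network put $\A_i=\U_{s(i)}\cap\U_i$ and $\W=\bigcap_{i\in R}\U_i$.

\begin{corollary}\label{cor:many}
If $\dim\W\ge d-Z$, and $\dim\A_i\ge d-Z$ and $\A_i+\W=\U_i$ for all $i\in R$, then one code attains the PCA bound at every receiver. If all eigen-gaps are positive, these conditions are also necessary.
\end{corollary}

\begin{proof}
Draw the shared columns from $\W$ and the side columns of receiver $i$ from $\A_i$. By Eq.~\eqref{eq:count}, the columns reaching receiver $i$ span $\U_i$ with probability one, and there are finitely many receivers. Conversely, under positive eigen-gaps, Lemma~\ref{lem:pca} forces the columns reaching each receiver $i$ to span $\U_i$. Then $\U_i$ is spanned by $Z$ vectors of $\A_i$ and $Z$ vectors of $\W$, which gives all three conditions.
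\end{proof}

\section{Algorithm}

The proof of Theorem~\ref{thm:main} is already a randomized algorithm. Since the construction of \citet{cheng2022} can be carried out deterministically, we add a deterministic procedure for the butterfly network. Assume Eq.~\eqref{eq:c1}--\eqref{eq:c3}, start from $\C=\W$, and repeat the following step while $\dim\C>Z$:
\begin{quote}
Choose nonzero vectors $v_3\in\A_3\cap\C$ and $v_4\in\A_4\cap\C$, with signs such that $v_3^\top v_4\ge0$, and replace $\C$ by $\C\cap(v_3+v_4)^\perp$.
\end{quote}
The vectors exist because $\A_i$ and $\C$ lie in $\U_i$ and $\dim\A_i+\dim\C>d$. Since $v_i^\top(v_3+v_4)>0$, the old $\C$ is the direct sum of the new $\C$ and the line through $v_i\in\A_i$. Each step therefore lowers $\dim\C$ by one and preserves $\A_i+\C=\U_i$ for both receivers.

At the end, $\dim\C=\min\{Z,\dim\W\}\ge d-Z$ by Eq.~\eqref{eq:W}. Put a basis of $\C$ in $\Phi^{(5,6)}$, and put in $\Phi^{(i-2,i)}$ a set of $d-\dim\C\le Z$ vectors of $\A_i$ completing it to a basis of $\U_i$. After padding with zero columns, the three matrices satisfy Eq.~\eqref{eq:goal}.

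\textbf{Limitation.} Our results concern linear codes, and they do not determine the optimal loss when $\Llb$ is out of reach. The eigen-gap assumption cannot be removed from Theorem~\ref{thm:nec}: if $K^{(3)}=K^{(4)}=0$, every code achieves $\Llb$, while $\U_3$ and $\U_4$ are arbitrary $d$-dimensional subspaces.

\section{Conclusion}

This paper proves the achievability theorem for task-aware coding over the butterfly network by drawing the code at random from three subspaces and computing one rank. Under positive eigen-gaps the hypotheses of the theorem are exact, and the argument does not depend on how many receivers use the shared link.

A natural next step is a network with several shared links. There the directions available on one link depend on the choices made upstream, so the draws can no longer be made independently.

\section{Appendix}

\subsection{Task-aware PCA Derivation}

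\begin{proof}[Proof of Lemma~\ref{lem:pca}]
Let $P=(\Phi^\top)^+\Phi^\top$ be the orthogonal projector onto $\cl(\Phi)$. Since $\E[hh^\top]=I$ and $\Phi^\top P=\Phi^\top$,
\[
\mathcal{L}=\|K(L-D\Phi^\top)\|_F^2=\|KL(I-P)\|_F^2+\|K(LP-D\Phi^\top)\|_F^2 .
\]
The decoder $D=L(\Phi^\top)^+$ makes the last term zero. Hence the least loss for a given $\Phi$ is
\[
\tr(S(I-P))=\sum_{j=1}^r\mu_j(1-p_j),\qquad p_j=\|Pu_j\|_2^2\in[0,1],
\]
which equals $\sum_{j>d}\mu_j$ when $\cl(\Phi)=\U$.

For general $\Phi$, put $\varepsilon=\sum_{j\le d}(1-p_j)$. From $\sum_jp_j=\rank\Phi\le d$ we get $\sum_{j>d}p_j\le\varepsilon$, and so
\[
\mathcal{L}-\sum_{j>d}\mu_j\ \ge\ \sum_{j\le d}\mu_j(1-p_j)-\sum_{j>d}\mu_jp_j\ \ge\ (\mu_d-\mu_{d+1})\,\varepsilon\ \ge\ 0 .
\]
If the eigen-gap is positive, equality forces $\varepsilon=0$, that is, $\U\subseteq\cl(\Phi)$. As $\rank\Phi\le d$, the two spaces coincide.
\end{proof}

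\subsection{The Transpose in the Observation Spaces}

The coordinate $x_j$ is the inner product of $h$ with the $j$-th row of $L$, which is why we define $\U_1$ and $\U_2$ through $L^\top$. Using the columns of $L$ gives the same spaces when $L$ is diagonal, as in the examples of \citet{cheng2022}, but in general the transpose is needed.

To see this, let $n=3$, $a=b=2$, $Z=1$ and $L=I+e_3e_1^\top$, where $e_1,e_2,e_3$ is the standard basis. Take $\U_3=\sn\{e_1+e_3,e_2\}$ and $\U_4=\sn\{e_2,e_3\}$. These arise, with eigen-gap one, from $K^{(i)}=P_iL^{-1}$, where $P_i$ is the orthogonal projector onto $\U_i$. The columns of $L$ would give $\U_1=\U_3$ and $\U_2=\U_4$, and Eq.~\eqref{eq:c1}--\eqref{eq:c3} would hold. The space that node 1 actually observes is $\sn\{e_1,e_2\}$, so $\A_3=\W=\sn\{e_2\}$, and $\Llb$ is not achievable by Theorem~\ref{thm:nec}.

\end{document}
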